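# A Short Proof of the Optimal Rate for Sparse Eigenspace Estimation of Density Matrices Based on Pauli Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leading eigenspace of a low-rank density matrix is a natural target in quantum state tomography. Cai, Kim, and Wang showed that, for sparse eigenvectors, iterative thresholding sparse PCA (ITSPCA) estimates it from Pauli measurements at the minimax rate. Their analysis couples the algorithm with an oracle version that knows the large coordinates. This paper gives a short, self-contained proof with no oracle and no control of the supports of the iterates. A scalar thresholding inequality shows directly that each iteration contracts the error, up to a term of the optimal order. The estimator, stopping rule, rate, and probability bound are those of the original theorem, and the sparsity condition is weaker. The matching lower bound is derived by counting and the Cauchy–Schwarz inequality.

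**Key words and phrases:** Iterative thresholding, minimax rate, noisy power method, Pauli measurements, sparse PCA.

## 1 Introduction

The density matrix of a system of $b$ qubits has $d=2^b$ rows, so accurate tomography depends on structure such as low rank and sparsity. Cai, Kim, and Wang (2017), hereafter CKW, studied low-rank states whose eigenvectors lie in an $\ell_\delta$ ball; see also Cai *et al.* (2021). Their main result, Theorem 2 of the 2017 manuscript, gives the convergence rate of the ITSPCA algorithm of Ma (2013), started from the diagonal thresholding estimator of Johnstone and Lu (2009). Their Theorem 3 shows that this rate cannot be improved.

The difficulty in the upper bound is that each iterate depends on the noise that multiplies it. Following Ma (2013), CKW introduce an oracle sequence confined to the coordinates with large signal. They bound the bias and variance of an oracle eigenspace, show that the oracle sequence approaches it, and prove that the actual and oracle sequences coincide. To our knowledge, this is the only existing route to their theorem. The recent extension of ITSPCA to group sparsity by Xu, Lei, and Roeder (2026) is also formulated through oracle sets. Yuan and Zhang (2013) and Wang, Lu, and Liu (2014) gave direct contraction arguments for different algorithms, which keep a prescribed number of coordinates and so have sparse iterates by construction.

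The present paper observes that, for Pauli measurements, sparsity of the iterates need never be proved. Split an iterate into its components inside and outside the true eigenspace. The first lies in a fixed space of bounded dimension, so the noise acting on it stays below the threshold in every coordinate. The second is the current error. The noise acting on it is a vanishing fraction of that error, because the spectral norm of the noise tends to zero. Thresholding amplifies this contribution by a factor of at most four, and the eigengap absorbs it. Thus ITSPCA is a noisy power method, in the sense of Hardt and Price (2014), for the true density matrix. Beyond elementary linear algebra, we use only the inequalities of Hoeffding and Weyl.

Section 2 describes the measurements, and Section 3 the model and the estimator. Section 4 states the upper and lower bounds and relates them to earlier work. Section 5 contains all the proofs.

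## 2 Pauli measurements

Let $p=d^2$, and let $\mathbf B_1=\mathbf I_d,\mathbf B_2,\dots,\mathbf B_p$ be the $b$-fold tensor products of

$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&-\sqrt{-1}\\\sqrt{-1}&0\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

Each $\mathbf B_j$ is Hermitian, and either is diagonal with entries $\pm1$ or has zero diagonal. Since $\operatorname{tr}(\mathbf B_j\mathbf B_k)=d\,\mathbf 1_{(j=k)}$, Parseval's identity gives

$$
\sum_{j=1}^p|\operatorname{tr}(\mathbf A\mathbf B_j)|^2=d\,\|\mathbf A\|_F^2,\qquad \mathbf A\in\mathbb C^{d\times d}.\tag{2.1}
$$

Here $\|\cdot\|_F$ is the Frobenius norm. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\dagger$ for the conjugate transpose, and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis.

A density matrix $\boldsymbol\rho$ is positive semidefinite with trace one. It equals $d^{-1}\sum_j\beta_j\mathbf B_j$, where $\beta_j=\operatorname{tr}(\boldsymbol\rho\mathbf B_j)$. For each $j\ge2$ we observe $n$ outcomes in $\{-1,1\}$ with mean $\beta_j$, and all outcomes are independent. With $N_j$ the average of the $j$-th group, put

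$$
\widehat{\boldsymbol\rho}=\frac1d\Big(\mathbf I_d+\sum_{j=2}^pN_j\mathbf B_j\Big),\qquad
\tau_n=\sqrt{\frac{\log(d\vee n)}{nd}}.
$$

The dimension $d$ may depend on $n$. Whatever this dependence, $\tau_n\le1$ and $\tau_n\to0$ as $n\to\infty$.

## 3 Eigenspace estimation

### 3.1 Model set-up

Fix integers $1\le m\le r$ and constants $C_\lambda\in(0,1)$ and $\delta\in[0,2)$. Consider density matrices

$$
\boldsymbol\rho=\sum_{j=1}^r\lambda_j\mathbf q_j\mathbf q_j^\dagger,\qquad \lambda_1\ge\dots\ge\lambda_r>0,
$$

with orthonormal eigenvectors $\mathbf q_j=(q_{\nu j})_{\nu\le d}$, and set $\lambda_j=0$ for $j>r$. The class $\mathcal F_\delta(\pi(d))$ consists of those that satisfy

$$
\lambda_m-\lambda_{m+1}>C_\lambda\qquad\text{and}\qquad\sum_{\nu=1}^d|q_{\nu j}|^\delta\le\pi(d),\quad j=1,\dots,r,
$$

where $0^0=0$. We assume that the class is nonempty, which forces $\pi(d)\ge1$.

The target is the range of $\mathbf Q=(\mathbf q_1,\dots,\mathbf q_m)$. For $d\times m$ matrices $\mathbf Q_1,\mathbf Q_2$ with orthonormal columns, let $\mathbf P_i=\mathbf Q_i\mathbf Q_i^\dagger$, $\mathbf P_i^\perp=\mathbf I_d-\mathbf P_i$, and

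$$
\sin(\mathbf Q_1,\mathbf Q_2)=\mathbf P_1\mathbf P_2^\perp.
$$

The loss is the squared spectral or Frobenius norm of this matrix. Both norms depend only on the singular values of $\mathbf Q_1^\dagger\mathbf Q_2$, so they are symmetric in $\mathbf Q_1,\mathbf Q_2$. As $\mathbf P_1-\mathbf P_2=\mathbf P_1\mathbf P_2^\perp-\mathbf P_1^\perp\mathbf P_2$, we have

$$
\|\mathbf P_1-\mathbf P_2\|_2\le2\|\sin(\mathbf Q_1,\mathbf Q_2)\|_2.\tag{3.1}
$$

### 3.2 The iterative thresholding estimator

Let $\mathcal T$ be any thresholding rule such that, for all $t\in\mathbb C$ and $\gamma>0$,

$$
|\mathcal T(t,\gamma)-t|\le\gamma,\qquad \mathcal T(t,\gamma)=0\ \text{ if }|t|\le\gamma.\tag{3.2}
$$

Hard and soft thresholding are examples. Given constants $C_\alpha$ and $C_\gamma$, the estimator of CKW is computed as follows.

**Initialization.** Let $S=\{\nu:\widehat\rho_{\nu\nu}\ge C_\alpha\tau_n\}$. The columns of $\widehat{\mathbf Q}^{(0)}$ are $m$ leading orthonormal eigenvectors of the submatrix $\widehat{\boldsymbol\rho}_{SS}$, extended by zeros. Let $\ell_j^S$ be the positive part of the $j$-th largest eigenvalue of $\widehat{\boldsymbol\rho}_{SS}$, with $\ell_j^S=0$ for $j>|S|$. Put $\gamma_{nj}=C_\gamma(\ell_j^S)^{1/2}\tau_n$.

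**Iteration.** For $k\ge1$, obtain $\widehat{\mathbf T}^{(k)}$ by applying $\mathcal T(\cdot,\gamma_{nj})$ to each entry in column $j$ of $\widehat{\boldsymbol\rho}\,\widehat{\mathbf Q}^{(k-1)}$, for $j=1,\dots,m$. Then compute the QR factorization $\widehat{\mathbf T}^{(k)}=\widehat{\mathbf Q}^{(k)}\widehat{\mathbf R}^{(k)}$.

**Stopping.** Return $\widehat{\mathbf Q}^{(R_s)}$, where

$$
R_s=\frac{1.1\,\ell_1^S}{\ell_m^S-\ell_{m+1}^S}\big(\log n+0.5\log(d\vee n)\big),
$$

rounded either way to an integer. If some step is undefined, return an arbitrary orthonormal matrix.

## 4 Asymptotic theory

### 4.1 Convergence rate

The first theorem contains Theorem 2 of CKW.

**Theorem 1** *Fix $\delta\in[0,2)$, $C_\alpha>0$, and $C_\gamma>8(m/C_\lambda)^{1/2}$. Suppose that*

$$
\pi(d)\,\tau_n^{1-\delta/2}\to0,\tag{4.1}
$$

*and let*

$$
R=\frac{\lambda_1}{\lambda_m-\lambda_{m+1}}\big(\log n+0.5\log(d\vee n)\big).
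$$

*There is a constant $C_u$ such that the following holds for all sufficiently large $n$, uniformly over $\mathcal F_\delta(\pi(d))$. With probability at least $1-12(d\vee n)^{-2}$, all iterates are well defined, $R_s\in[R,2R]$, and*

$$
\|\sin(\mathbf Q,\widehat{\mathbf Q}^{(k)})\|_2^2\le\|\sin(\mathbf Q,\widehat{\mathbf Q}^{(k)})\|_F^2\le C_u\,\pi(d)\,\tau_n^{2-\delta}
$$

*for every $k\ge R$, and in particular for $k=R_s$.*

**Remark 1** CKW assume $\delta\in(0,2/3)$ and $\pi(d)\tau_n^{1/2-3\delta/4}=O(1)$. Multiplying by $\tau_n^{1/2+\delta/4}\to0$ shows that this implies (4.1). The full force of (4.1) is needed only for the initialization. If one takes $S=\{1,\dots,d\}$, that is, starts from ordinary PCA, the same proof works whenever the rate $\pi(d)\tau_n^{2-\delta}$ tends to zero.

**Remark 2** Spectral norm bounds for $\widehat{\boldsymbol\rho}-\boldsymbol\rho$ are known. CKW use one for ordinary PCA, and see also Guţă *et al.* (2020). These come from the matrix Bernstein inequality and carry a factor $\sqrt{\log d}$. We use the standard covering argument (Vershynin (2018), Chapter 4), which avoids any restriction on the growth of $d$. Because our proof needs this norm to be small, it does not replace that of Ma (2013) for covariance matrices whose dimension far exceeds the sample size.

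The loss is at most $m$, and $(d\vee n)^{-2}\le\tau_n^2\le\pi(d)\tau_n^{2-\delta}$ for $n\ge3$. Hence Theorem 1 also bounds the risk.

**Corollary 1** *In the setting of Theorem 1, for all sufficiently large $n$,*

$$
\sup_{\boldsymbol\rho\in\mathcal F_\delta(\pi(d))}\mathbb E\|\sin(\mathbf Q,\widehat{\mathbf Q}^{(R_s)})\|_F^2\le(C_u+12m)\,\pi(d)\,\tau_n^{2-\delta}.
$$

### 4.2 Optimality

The second theorem is Theorem 3 of CKW. They work throughout with diverging $d$ and $\pi(d)$; of the latter we need only $\pi(d)\ge2$.

**Theorem 2** *Fix $\delta\in[0,2)$. Suppose that $d\to\infty$, $\pi(d)\ge2$, and, for a constant $\aleph>0$,*

$$
\pi(d)=O\big(d^{1-\delta/2-\aleph}\,n^{-\delta/2}\log^{\delta/2}d\big).\tag{4.2}
$$

*There is a constant $C_L>0$ such that, for all sufficiently large $n$, every estimator $\check{\mathbf Q}$ satisfies*

$$
\sup_{\boldsymbol\rho\in\mathcal F_\delta(\pi(d))}\mathbb E\|\sin(\mathbf Q,\check{\mathbf Q})\|_2^2\ge C_L\,\pi(d)\Big(\frac{\log d}{nd}\Big)^{1-\delta/2}.
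$$

*The same bound therefore holds for the Frobenius norm.*

**Remark 3** As in CKW, the upper and lower bounds match when $\log n=O(\log d)$.

**Remark 4** The proof of Theorem 2 perturbs a coordinate eigenvector, as in Vu and Lei (2013), using the familiar device of one nonzero entry per block. From CKW we keep the idea of a reference distribution with means bounded away from $\pm1$, and the separate treatment of the diagonal Pauli matrices. Counting in place of packing follows Duchi and Wainwright (2013), and its chi-squared form follows Chen, Guntuboyina, and Zhang (2016).

## 5 Proofs

Write $\tau=\tau_n$ and $\pi=\pi(d)$. The constants $C,C_1,C_2$ do not depend on $n$, $d$, $k$, or $\boldsymbol\rho$, and "for large $n$" is uniform in $k$ and $\boldsymbol\rho$. We use two classical facts.

* *Hoeffding's inequality* (Hoeffding (1963)). For independent $\xi_i\in[-1,1]$, real $a_i$, and $x>0$, we have $\mathbb P(|\sum a_i(\xi_i-\mathbb E\xi_i)|\ge x)\le2\exp(-x^2/(2\sum a_i^2))$.
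* *Weyl's inequality.* The $j$-th largest eigenvalues of Hermitian matrices $\mathbf A$ and $\mathbf A'$ differ by at most $\|\mathbf A-\mathbf A'\|_2$.

### 5.1 Proof of Theorem 1

Let $\mathbf Z=\widehat{\boldsymbol\rho}-\boldsymbol\rho$. The first lemma is the only probabilistic step.

**Lemma 1** *With probability at least $1-12(d\vee n)^{-2}$,*

$$
\max_{\nu\le d}|Z_{\nu\nu}|\le4\tau,\qquad
\max_{\nu\le d,\,j\le m}|(\mathbf Z\mathbf q_j)_\nu|\le4\tau,\qquad
\|\mathbf Z\|_2\le10n^{-1/2}+6\tau.
$$

**Proof:** For fixed unit vectors $\mathbf u,\mathbf v$, the quantity $\mathbf u^\dagger\mathbf Z\mathbf v$ is a weighted sum of the centered outcomes. Each of the $n$ outcomes in group $j$ has weight $\operatorname{tr}(\mathbf v\mathbf u^\dagger\mathbf B_j)/(nd)$. By (2.1), the squared moduli of all the weights sum to at most $1/(nd)$. Hoeffding's inequality for the real and imaginary parts gives

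$$
\mathbb P(|\mathbf u^\dagger\mathbf Z\mathbf v|\ge x)\le4\exp(-ndx^2/4).\tag{5.1}
$$

Taking $x=4\tau$, the first two claims fail with total probability at most $4d(m+1)(d\vee n)^{-4}\le8(d\vee n)^{-2}$.

Let $U$ be a maximal $1/4$-separated subset of the unit sphere of $\mathbb C^d=\mathbb R^{2d}$. Comparing volumes gives $|U|\le9^{2d}$. Every unit vector is within $1/4$ of $U$ and $\mathbf Z$ is Hermitian, so $\|\mathbf Z\|_2\le\max_{\mathbf u\in U}|\mathbf u^\dagger\mathbf Z\mathbf u|+\|\mathbf Z\|_2/2$. By (5.1) with $x=5n^{-1/2}+3\tau$, the third claim fails with probability at most $4\cdot81^de^{-25d/4}(d\vee n)^{-9/4}\le4(d\vee n)^{-2}$. ■

For $z=0$, the next lemma is the usual bound behind oracle inequalities for thresholding (compare Donoho and Johnstone (1994)). What matters here is that $z$ is unrestricted.

**Lemma 2** *If $a,y,z\in\mathbb C$ and $|y|\le\gamma/2$, then*

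$$
|\mathcal T(a+y+z,\gamma)-a|\le3(|a|\wedge\gamma)+4|z|.
$$

**Proof:** If $|a|+|z|\le\gamma/2$, the thresholded value is zero, and the left side is $|a|=|a|\wedge\gamma$. Otherwise $\gamma/2\le(|a|\wedge\gamma)+|z|$, while by (3.2) the left side is at most $3\gamma/2+|z|$. ■

**Proof of Theorem 1.** We work on the event of Lemma 1. Put $\mathbf P=\mathbf Q\mathbf Q^\dagger$ and

$$
s_k=\|\mathbf P^\perp\widehat{\mathbf Q}^{(k)}\|_F=\|\sin(\mathbf Q,\widehat{\mathbf Q}^{(k)})\|_F,\qquad
\varepsilon=(\pi\tau^{2-\delta})^{1/2}.
$$

By (4.1), $\varepsilon\to0$. Let $w_\nu=\max_{j\le r}|q_{\nu j}|$. Since $\sum_j\lambda_j=1$, we have $\rho_{\nu\nu}\le w_\nu^2$, and $|(\boldsymbol\rho\mathbf x)_\nu|\le w_\nu$ for every unit vector $\mathbf x$. Sparsity enters only through the bound

$$
\sum_{\nu}(w_\nu\wedge t)^2\le t^{2-\delta}\sum_\nu w_\nu^\delta\le r\pi t^{2-\delta},\qquad t>0.\tag{5.2}
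$$

*Step 1: the initial value.* Let $\boldsymbol\Pi$ be the coordinate projection onto $S$, and let $\widetilde{\boldsymbol\rho}=\boldsymbol\Pi\widehat{\boldsymbol\rho}\boldsymbol\Pi$. For $\nu\notin S$ we have $\rho_{\nu\nu}\le w_\nu^2\wedge(C_\alpha+4)\tau$. Since $\boldsymbol\rho^2\preceq\boldsymbol\rho$, (5.2) gives

$$
\|\boldsymbol\Pi^\perp\boldsymbol\rho\|_F^2\le\sum_{\nu\notin S}\rho_{\nu\nu}\le C\pi\tau^{1-\delta/2}\to0.
$$

Now $\widetilde{\boldsymbol\rho}-\boldsymbol\rho=\boldsymbol\Pi\mathbf Z\boldsymbol\Pi-\boldsymbol\Pi^\perp\boldsymbol\rho-\boldsymbol\Pi\boldsymbol\rho\boldsymbol\Pi^\perp$. Hence there is a deterministic $\eta=\eta_n\to0$, free of $\boldsymbol\rho$, with

$$
\|\mathbf Z\|_2\le\eta,\qquad\|\widetilde{\boldsymbol\rho}-\boldsymbol\rho\|_2\le\eta.
$$

The matrices $\widetilde{\boldsymbol\rho}$ and $\widehat{\boldsymbol\rho}_{SS}$ have the same positive eigenvalues, so $|\ell_j^S-\lambda_j|\le\eta$ for all $j$ by Weyl's inequality. In particular $R_s/R\to1.1$. Since $C_\lambda<\lambda_j\le1$ for $j\le m$, we obtain, for large $n$,

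$$
|S|\ge m,\qquad R_s\in[R,2R],\qquad 8\sqrt m\,\tau\le\gamma_{nj}\le2C_\gamma\tau\quad(j\le m).\tag{5.3}
$$

Each column $\mathbf x$ of $\widehat{\mathbf Q}^{(0)}$ is an eigenvector of $\widetilde{\boldsymbol\rho}$ with eigenvalue at least $\lambda_m-\eta$. Thus

$$
(\lambda_m-\eta)\|\mathbf P^\perp\mathbf x\|_2\le\|\mathbf P^\perp\widetilde{\boldsymbol\rho}\,\mathbf x\|_2\le\lambda_{m+1}\|\mathbf P^\perp\mathbf x\|_2+\eta,
$$

and $s_0\le\sqrt m\,\eta/(C_\lambda-\eta)\to0$.

*Step 2: one iteration.* Let $\mathbf X=\widehat{\mathbf Q}^{(k-1)}$, and split

$$
\widehat{\boldsymbol\rho}\mathbf X=\boldsymbol\rho\mathbf X+(\mathbf Z\mathbf Q)(\mathbf Q^\dagger\mathbf X)+\mathbf Z\mathbf P^\perp\mathbf X.
$$

The rows of $\mathbf Z\mathbf Q$ have norm at most $4\sqrt m\,\tau$, and the columns of $\mathbf Q^\dagger\mathbf X$ have norm at most one. By (5.3), the $(\nu,j)$ entry of the middle term has modulus at most $\gamma_{nj}/2$, however $\mathbf X$ depends on the data. Apply Lemma 2 entrywise, with the three terms as $a,y,z$. It shows that $\mathbf G=\widehat{\mathbf T}^{(k)}-\boldsymbol\rho\mathbf X$ satisfies

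$$
|G_{\nu j}|\le3(w_\nu\wedge2C_\gamma\tau)+4|(\mathbf Z\mathbf P^\perp\mathbf X)_{\nu j}|.
$$

Taking Frobenius norms and using (5.2), we get

$$
\|\mathbf G\|_F\le C_1\varepsilon+4\eta\,s_{k-1}.\tag{5.4}
$$

*Step 3: contraction.* Let $c=C_\lambda^2/21$ and $\kappa=\exp\{-(\lambda_m-\lambda_{m+1})/\lambda_m\}\le e^{-C_\lambda}$. Since $e^{-x}\ge1-x+x^2/3$ on $[0,1]$,

$$
\kappa\lambda_m\ge\lambda_{m+1}+7c.\tag{5.5}
$$

Take $n$ so large that $s_0$, $\eta$, and $C_1\varepsilon$ are at most $c$, and suppose that $s_{k-1}\le c$. Then $\|\mathbf G\|_F\le2c$, so every unit vector $\mathbf u\in\mathbb C^m$ satisfies

$$
\|\widehat{\mathbf T}^{(k)}\mathbf u\|_2\ge\lambda_m\|\mathbf P\mathbf X\mathbf u\|_2-2c\ge\lambda_m-3c\ge C_\lambda/2.
$$

Hence $\widehat{\mathbf R}^{(k)}$ is invertible, and its inverse has spectral norm at most $1/(\lambda_m-3c)$. Since $\mathbf P^\perp\widehat{\mathbf Q}^{(k)}=\mathbf P^\perp(\boldsymbol\rho\mathbf X+\mathbf G)(\widehat{\mathbf R}^{(k)})^{-1}$, (5.4) and (5.5) give

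$$
s_k\le\frac{(\lambda_{m+1}+4c)s_{k-1}+C_1\varepsilon}{\lambda_m-3c}\le\kappa s_{k-1}+C_2\varepsilon.
$$

For large $n$ we have $C_2\varepsilon\le(1-e^{-C_\lambda})c$, so again $s_k\le c$. By induction the recursion holds for all $k$, and

$$
s_k\le\kappa^k+\frac{C_2\,\varepsilon}{1-e^{-C_\lambda}}.
$$

Finally, for $k\ge R$, the inequality $\lambda_1\ge\lambda_m$ gives $\kappa^k\le n^{-1}(d\vee n)^{-1/2}\le\tau\le\varepsilon$. Therefore $s_k^2\le C_u\varepsilon^2$. ■

### 5.2 Proof of Theorem 2

*Step 1: a finite family.* We may assume $\aleph\le1$. Put

$$
\omega=\sqrt{\frac{\log d}{nd}},\qquad h=\Big\lfloor\frac{\pi\omega^{-\delta}}2\Big\rfloor,\qquad M=\Big\lfloor\frac{d-r}h\Big\rfloor,\qquad t=\frac{\aleph h\omega^2}{24}.
$$

Since $\pi\ge2$ and $\omega\le1$, we have $h\ge1$ and $h\ge\pi\omega^{-\delta}/4$. By (4.2), $h=O(d^{1-\aleph})$. Hence $M\ge4d^{\aleph/2}$ and $t\le1/2$ for large $n$.

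Choose disjoint blocks $J_1,\dots,J_h\subset\{r+1,\dots,d\}$ of size $M$, and fix any eigenvalues allowed in the class. For $\theta\in\Theta=J_1\times\dots\times J_h$, let

$$
\mathbf q_\theta=\sqrt{1-t}\,\mathbf e_1+\sqrt{t/h}\sum_{i=1}^h\mathbf e_{\theta_i},\qquad
\boldsymbol\rho_\theta=\lambda_1\mathbf q_\theta\mathbf q_\theta^\dagger+\sum_{j=2}^r\lambda_j\mathbf e_j\mathbf e_j^\dagger.
$$

We have $\sum_\nu|(\mathbf q_\theta)_\nu|^\delta\le1+h\omega^\delta\le\pi$, so $\boldsymbol\rho_\theta\in\mathcal F_\delta(\pi)$. Let $\mathbf Q_\theta=(\mathbf q_\theta,\mathbf e_2,\dots,\mathbf e_m)$, and let $\mathbb P_\theta$ be the law of the outcomes, whose means are $\beta_j^\theta=\operatorname{tr}(\boldsymbol\rho_\theta\mathbf B_j)$.

*Step 2: a reference law.* Let $\boldsymbol\rho_0=(1-t)\sum_{j\le r}\lambda_j\mathbf e_j\mathbf e_j^\dagger$. Although its trace is not one, it defines a law $\mathbb P_0$ of independent $\pm1$ outcomes with means $\beta_j^0=\operatorname{tr}(\boldsymbol\rho_0\mathbf B_j)$.

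Split $\boldsymbol\rho_\theta-\boldsymbol\rho_0=\mathbf D+\mathbf O$ into its diagonal and off-diagonal parts. The entries of $\mathbf D$ are nonnegative and sum to $t$, so $\|\mathbf D\|_F^2\le t^2$. Also $\|\mathbf O\|_F^2\le1-(1-t)^2\le2t$.

If $\mathbf B_j$ is diagonal, then $\beta_j^\theta-\beta_j^0=\operatorname{tr}(\mathbf D\mathbf B_j)$ and $1-(\beta_j^0)^2\ge t$. Otherwise $\beta_j^0=0$ and $\beta_j^\theta=\operatorname{tr}(\mathbf O\mathbf B_j)$. By independence and (2.1),

$$
\mathbb E_0\Big(\frac{\mathrm d\mathbb P_\theta}{\mathrm d\mathbb P_0}\Big)^2
=\prod_{j=2}^p\Big(1+\frac{(\beta_j^\theta-\beta_j^0)^2}{1-(\beta_j^0)^2}\Big)^n
\le\exp\Big\{nd\Big(\frac{\|\mathbf D\|_F^2}t+\|\mathbf O\|_F^2\Big)\Big\}
\le e^{3ndt}=d^{\aleph h/8}.\tag{5.6}
$$

*Step 3: counting.* Given an estimator $\check{\mathbf Q}$, put $\mathbf v=\check{\mathbf Q}\check{\mathbf Q}^\dagger\mathbf e_1$, and let $\widehat\theta_i$ maximize $|v_\nu|$ over $\nu\in J_i$. Let $A_\theta$ be the event that $\widehat\theta_i=\theta_i$ for at least $h/2$ indices $i$.

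For any value of $\widehat\theta$, a union bound over the set of agreeing indices shows that $A_\theta$ occurs for at most a fraction $2^hM^{-h/2}\le d^{-\aleph h/4}$ of all $\theta\in\Theta$. By averaging, some $\theta$ has $\mathbb P_0(A_\theta)\le d^{-\aleph h/4}$. For this $\theta$ and large $n$, the Cauchy–Schwarz inequality and (5.6) give

$$
\mathbb P_\theta(A_\theta)^2\le d^{\aleph h/8}\,\mathbb P_0(A_\theta)\le d^{-\aleph/8}\le1/4.
$$

On the block $J_i$, the vector $\mathbf Q_\theta\mathbf Q_\theta^\dagger\mathbf e_1=\sqrt{1-t}\,\mathbf q_\theta$ equals $a=\sqrt{t(1-t)/h}$ at $\theta_i$ and vanishes elsewhere. If $\widehat\theta_i\ne\theta_i$, its squared distance from $\mathbf v$ on that block is at least $(a-|v_{\theta_i}|)^2+|v_{\theta_i}|^2\ge a^2/2$. Thus, outside $A_\theta$, (3.1) yields

$$
4\|\sin(\mathbf Q_\theta,\check{\mathbf Q})\|_2^2\ge\|\mathbf v-\mathbf Q_\theta\mathbf Q_\theta^\dagger\mathbf e_1\|_2^2\ge\frac{ha^2}4\ge\frac t8.
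$$

Since $\mathbb P_\theta(A_\theta^c)\ge1/2$, the risk at $\boldsymbol\rho_\theta$ is at least $t/64\ge(\aleph/6144)\,\pi\omega^{2-\delta}$. ■
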